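# Fixed precision MCMC estimation from a single spectral gap in two dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A partition function is usually estimated by a product of Markov chain averages, and the error bounds require a spectral gap for every chain in the product. We show that on the square lattice the gap of the target chain is enough. We consider $N$ finite-valued spins with bounded short-range interactions, without hard constraints, and assume neither translation invariance nor monotonicity. Suppose that the Gibbs sampler for this one distribution has a relaxation time of at most $\rho$ sweeps. Then a uniform logarithmic Sobolev inequality and strong spatial mixing hold on all rectangles, under all boundary conditions. Consequently, for fixed $\rho$, the sampler mixes in $O(N\ln N)$ steps, a median of products of averages estimates the partition function in nearly quadratic time, and there is a deterministic fully polynomial approximation scheme. We also show that such an interaction on $\mathbb Z^2$ has only one Gibbs measure if any of its Gibbs measures has a spectral gap. The main tool is a hypercontractive inequality derived from the Poincaré inequality, valid on any graph of bounded degree.

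*Keywords:* Markov chain Monte Carlo; partition function; spectral gap; logarithmic Sobolev inequality; spatial mixing

2020 Mathematics Subject Classification: Primary 60J10; 60K35. Secondary 65C05; 68W20; 82B20

## 1. Introduction

We ask how much must be known about Markov chains before a partition function $Z$ can be computed with guaranteed accuracy. Following Niemiro and Pokarowski [16], we require an estimator to satisfy

$$\mathrm P(|\hat Z-Z|\le \varepsilon Z)\ge 1-\alpha. \tag{1.1}$$

The standard method [12] reduces the problem to a product of $k$ expectations under different distributions. Theorem 5.1 of [16] bounds the cost of the resulting *median of products of averages* (MPA) in terms of the worst of $k$ spectral gaps. Only one of these distributions is of interest. The others are created by the method, and their gaps have to be established separately, because conditioning can destroy a gap. We show that in two dimensions a suitable product needs no such additional assumptions.

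Let $V\subset\mathbb Z^2$ be any set of $N$ sites, each carrying a spin with $q\ge2$ possible values. Let

$$\pi(x)=\frac{\mathrm e^{-H(x)}}{Z},\qquad H(x)=\sum_P H_P(x_{P\cap V}),\qquad |H_P|\le\beta, \tag{1.2}$$

where $P$ runs over the $2\times2$ squares of sites which meet $V$. The functions $H_P$ are arbitrary and $\beta$ need not be small. This includes Ising and Potts models with inhomogeneous couplings and fields of either sign. Any bounded interaction of finite range takes this form after sites are grouped into blocks.

Our only other assumption is that the random scan Gibbs sampler for $\pi$ has spectral gap at least $1/(\rho N)$, where $\rho\ge1$. Equivalently,

$$\operatorname{var}_\pi f\le\rho\sum_v \mathrm E_\pi\operatorname{var}_v f\quad\text{for all }f, \tag{1.3}$$

where $\operatorname{var}_v$ is the conditional variance given all spins except $x_v$. The constants in our conclusions depend only on $q$, $\beta$, and $\rho$.

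Section 2 contains the main tool, Theorem 2.1. It says that two regions separated by a cut of size $b$ satisfy a hypercontractive inequality as soon as they lie at distance of order $\sqrt{\rho b}$ from the cut. The usual covariance bound needs a distance proportional to $b$. In the plane a cut around a square is as long as the square is wide, up to a constant, so the square root is decisive.

In Section 3 we deduce that a rectangle is almost independent of everything outside a thin margin. It follows that a Gibbs measure on $\mathbb Z^2$ with a spectral gap is the only Gibbs measure for its interaction. Moreover, phase coexistence forces $\rho$ to be at least of order $L/\ln^2L$ on a square of side $L$, whatever the boundary condition. Bodineau and Martinelli [3] proved a bound of this type for the plus phase of the Ising model.

Section 4 deals with conditional distributions. By Theorem 4.1, condition (1.3) implies a uniform logarithmic Sobolev inequality on all rectangles, with all boundary conditions. The classical equivalences between spectral gap, logarithmic Sobolev inequality, and strong spatial mixing [14], [19] start from a gap which is already uniform over volumes and boundary conditions. To our knowledge, the implication from a single measure is new.

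Section 5 returns to (1.1). Theorem 5.1 gives an MPA estimator of cost $O(N^2\varepsilon^{-2}\ln^2(2N/\varepsilon)\ln\alpha^{-1})$ and a deterministic polynomial algorithm. We then compare other approaches and show by an example that Theorem 4.1 fails in three dimensions.

## 2. Hypercontractivity from a spectral gap

In this section $V$ is the vertex set of any finite graph and $\pi$ is a Markov random field on it. Thus, the conditional law of $x_v$ given the other spins depends only on the neighbours of $v$. We assume (1.3), and that all these conditional probabilities are at least $\delta>0$. By averaging, a configuration on $j$ sites has probability at least $\delta^j$ given any configuration on other sites. Norms of functions are those of $L^p(\pi)$.

**Theorem 2.1.** *Let $A,B\subset V$ be nonempty, let $w$ be a positive integer, and let $A^+$ and $B^+$ consist of the vertices within distance $w+1$ of $A$ and $B$, respectively. Assume that the vertices outside $A\cup B$, and their neighbours, have degree at most $\Delta$, where $\Delta\ge1$. Assume also that $A^+\cap B^+=\emptyset$ and that, for some $b\ge1$ and all $x$,*

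$$\pi(x_{A^+},x_{B^+})\le \mathrm e^b\,\pi(x_{A^+})\,\pi(x_{B^+}). \tag{2.1}$$

*There is a constant $C_1=C_1(\delta,\Delta)$ such that if $w^2\ge C_1\rho b$ then*

$$\mathrm E_\pi\, gh\le \exp(\mathrm e^{-b})\,\|g\|_{4/3}\|h\|_{4/3}$$

*for all functions $g$ of $x_A$ and $h$ of $x_B$.*

We use the known duality between such inequalities and subadditivity of entropy [4]. The idea is to show that the distribution which violates subadditivity most is almost stationary for the Gibbs sampler. By (1.3), it must then be close to $\pi$. Bounding a boundary term by the square root of the entropy production goes back to Holley and Stroock [10]. Here the boundary is randomized, which lets us control its total contribution by a relative entropy rather than by a number of sites.

For a distribution $\nu$ with density $f=\nu/\pi$ and a set $U\subset V$, write

$$f_U=\mathrm E_\pi(f\mid x_U),\qquad D_U(\nu)=\mathrm E_\nu\ln f_U,\qquad D=D_V.$$

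The relative entropy $D_U(\nu)$ increases with $U$. For every nonzero function $g\ge0$ of $x_U$,

$$\mathrm E_\nu\ln g\le D_U(\nu)+\ln \mathrm E_\pi g, \tag{2.2}$$

with equality only if $g$ is proportional to $f_U$.

Let $\nu^v$ be obtained from $\nu$ by one Gibbs update at $v$. Its density is $f_{V\setminus v}$. Put $e_v=D(\nu)-D(\nu^v)$. This is the relative entropy of $\nu$ with respect to $\nu^v$, so it dominates the squared Hellinger distance:

$$e_v\ge d_{\mathrm H}(\nu,\nu^v)^2\ge \mathrm E_\pi\operatorname{var}_v\sqrt f,\qquad d_{\mathrm H}(\nu,\nu')^2=\sum_x\Bigl(\sqrt{\nu(x)}-\sqrt{\nu'(x)}\Bigr)^2. \tag{2.3}$$

The second inequality holds because $f_{V\setminus v}$ does not depend on $x_v$.

**Lemma 2.1.** *Let $K^2=2+\Delta\ln\delta^{-1}$. If $S\subset T$ and $|T\setminus S|\le\Delta$, then $\nu\mapsto\sqrt{D_T(\nu)-D_S(\nu)}$ is $K$-Lipschitz with respect to $d_{\mathrm H}$.*

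*Proof.* Let $y$ and $z$ denote configurations on $S$ and $T\setminus S$. For an array $\xi$ of positive numbers, put

$$u_{yz}=\frac{\xi_{yz}^2}{\pi(z\mid y)\sum_{z'}\xi_{yz'}^2},\qquad \Phi(\xi)=\sum_{y,z}\xi_{yz}^2\ln u_{yz}.$$

Then $\partial\Phi/\partial\xi_{yz}=2\xi_{yz}\ln u_{yz}$. For $u>0$,

$$u\ln^2u\le(2+\ln^+u)(u\ln u-u+1).$$

With $u=\mathrm e^s$, this reduces to $\mathrm e^{-s}\ge1-s+s^2/2$ for $s\le0$, and to $(2+s)\mathrm e^{-s}\ge2-s$ for $s\ge0$. Since $u_{yz}\le\delta^{-\Delta}$ and $\sum_z\pi(z\mid y)u_{yz}=1$, we obtain $|\nabla\Phi|^2\le4K^2\Phi$.

Hence $\sqrt\Phi$ is $K$-Lipschitz on the positive orthant and, by continuity, on its closure. For $\xi_{yz}=\sqrt{\nu(y,z)}$ we have $\Phi(\xi)=D_T(\nu)-D_S(\nu)$. Finally, taking marginals does not increase $d_{\mathrm H}$. ∎

We now surround $A$ and $B$ by random sets. Let $d(v)$ be the distance from $v$ to $A$. Choose independent times $T_v$, uniform on $[d(v)-2,d(v)]$ (infinite if $d(v)=\infty$), and put $S_t=\{v:T_v\le t\}$. For $0<t<w$ we have $A\subset S_t\subset A^+$. Define $S'_t$ in the same way from $B$. With $\mathrm E$ denoting expectation over these sets, let

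$$G(\nu)=\frac1w\int_0^w\mathrm E\bigl[D_{S_t}(\nu)+D_{S'_t}(\nu)\bigr]\,\mathrm dt,\qquad M(\lambda)=\max_\nu\{\lambda G(\nu)-D(\nu)\}.$$

The maximum exists by compactness. The function $M$ is nonnegative and nondecreasing.

**Lemma 2.2.** *If $0<\lambda\le\frac78$, $w\ge14K^2$, and $\nu$ attains $M(\lambda)$, then*

$$\sum_ve_v\le \frac{C_0D(\nu)}{w^2},\qquad C_0=C_0(\delta,\Delta).$$

*Proof.* Put $\kappa_u(S)=D_{S\cup\{u\}}(\nu)-D_{S\setminus\{u\}}(\nu)\ge0$ and

$$J_u=\int_{[0,w]\cap[d(u)-2,\,d(u)]}\mathrm E\,\kappa_u(S_t)\,\mathrm dt .$$

The expectation $\mathrm ED_{S_t}(\nu)$ is multilinear in the probabilities $\mathrm P(u\in S_t)$, with partial derivatives $\mathrm E\kappa_u(S_t)$. Each probability grows at rate $\frac12$ on its own interval. Integrating over $t$ gives

$$\sum_uJ_u\le2D(\nu). \tag{2.4}$$

An update at $v$ does not change the marginals on sets which omit $v$. Since $\nu^v$ does no better than $\nu$ in the definition of $M(\lambda)$, we have $e_v=0$ outside $A^+\cup B^+$. For $v\in A^+$, the same comparison gives

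$$e_v\le\frac\lambda w\int_0^w\mathrm EY_t\,\mathrm dt,\qquad Y_t=D_{S_t}(\nu)-D_{S_t}(\nu^v). \tag{2.5}$$

We bound $Y_t$ in four ranges of $t$.

(i) *$t<d(v)-2$.* Then $v\notin S_t$ and $Y_t=0$.

(ii) *$d(v)-2\le t<d(v)$.* If $v\notin S_t$ then $Y_t=0$. Otherwise $Y_t$ is the difference between the values of $D_{S_t}-D_{S_t\setminus\{v\}}$ at $\nu$ and at $\nu^v$. By Lemma 2.1, (2.3), and the inequality $r^2-s^2\le2r(r-s)$,

$$Y_t\le2K\sqrt{e_v\,\kappa_v(S_t)}.$$

(iii) *$t\ge d(v)+1$.* Suppose that a set $T$ contains $v$ and all its neighbours. By the Markov property, $D_T(\nu)-D_T(\nu^v)$ is the relative entropy between the marginals of $\nu$ and $\nu^v$ on $T$. It is therefore at most $e_v$. Taking $T=S_t$ gives $Y_t\le e_v$.

(iv) *$d(v)\le t<d(v)+1$.* This range occurs only if $d(v)<w$. In that case let $U_v=\{u_1,\dots,u_j\}$ consist of the neighbours of $v$ at distance $d(v)+1$ from $A$; otherwise let $U_v=\emptyset$. These vertices lie outside $A\cup B$, so $j\le\Delta$. The set $T=S_t\cup U_v$ contains $v$ and all its neighbours. Put $a_t=D_T(\nu)-D_{S_t}(\nu)$. Applying the observation in (iii) to $D_T$, and Lemma 2.1 to $D_T-D_{S_t}$, we get

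$$Y_t\le e_v+\bigl(\sqrt{a_t}+K\sqrt{e_v}\bigr)^2-a_t=(1+K^2)e_v+2K\sqrt{e_va_t}.$$

Adding the vertices of $U_v$ one at a time shows that

$$a_t\le\sum_i\kappa_{u_i}(S_t\cup\{u_1,\dots,u_{i-1}\}).$$

The set in the $i$th term has the law of $S_t$ conditioned to contain $u_1,\dots,u_{i-1}$. Each of these vertices belongs to $S_t$ with probability at least $\frac12$. Thus,

$$\mathrm Ea_t\le2^\Delta\sum_{u\in U_v}\mathrm E\kappa_u(S_t).$$

Note that $t$ lies in the interval which defines $J_u$, for every $u\in U_v$.

Insert these bounds in (2.5). Since $\lambda(1+K^2/w)\le\frac{15}{16}$, the Cauchy–Schwarz inequality yields

$$\frac{e_v}{16}\le\frac{2K\sqrt{e_v}}w\biggl[(2J_v)^{1/2}+\Bigl(2^\Delta\sum_{u\in U_v}J_u\Bigr)^{1/2}\biggr].$$

Hence $e_v\le Cw^{-2}(J_v+\sum_{u\in U_v}J_u)$, with $C=C(\delta,\Delta)$. Each $u$ belongs to at most $\Delta$ sets $U_v$. Sum over $v\in A^+$, use (2.4), and treat $B^+$ in the same way. ∎

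**Lemma 2.3.** *If $0<\lambda\le1$ and $\nu=f\pi$ attains $M(\lambda)$, then $\operatorname{var}_\pi\sqrt f\ge1-\mathrm e^{-M(\lambda)}$.*

*Proof.* Consider the geometric mean

$$F=\exp\biggl\{\frac1{2w}\int_0^w\mathrm E\bigl[\ln f_{S_t}+\ln f_{S'_t}\bigr]\,\mathrm dt\biggr\}.$$

It is at most the corresponding arithmetic mean, so $\mathrm E_\pi F\le1$. By (2.2), $\mathrm E_{\tilde\nu}\ln F^{2\lambda}\le\lambda G(\tilde\nu)$ for every $\tilde\nu$, with equality for $\tilde\nu=\nu$. Choosing $\tilde\nu$ proportional to $F^{2\lambda}\pi$, we find that

$$\ln\mathrm E_\pi F^{2\lambda}=\mathrm E_{\tilde\nu}\ln F^{2\lambda}-D(\tilde\nu)\le M(\lambda)=\mathrm E_\nu\ln F^{2\lambda}-D(\nu).$$

So equality holds in (2.2) for $g=F^{2\lambda}$ and $U=V$, and $f=\mathrm e^{-M(\lambda)}F^{2\lambda}$. Therefore $\mathrm E_\pi\sqrt f=\mathrm e^{-M(\lambda)/2}\,\mathrm E_\pi F^\lambda\le\mathrm e^{-M(\lambda)/2}$. ∎

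*Proof of Theorem 2.1.* Take $C_1=\max\{32\mathrm eC_0,(14K^2)^2\}$. By (2.1), $\mathrm E_\pi f_{S_t}f_{S'_t}\le\mathrm e^b$ for every density $f$. Thus (2.2) gives $M(1)\le b$.

Let $0<\lambda\le\frac78$ and $\lambda<\lambda'\le1$, and let $\nu$ attain $M(\lambda)$. Since $\lambda G(\nu)\ge D(\nu)$, we have $M(\lambda')\ge(\lambda'-\lambda)D(\nu)$. Combining Lemma 2.3, (1.3), (2.3), and Lemma 2.2, we obtain

$$1-\mathrm e^{-M(\lambda)}\le\frac{C_0\rho}{w^2}\,\frac{M(\lambda')}{\lambda'-\lambda}\le\frac{M(\lambda')}{32\mathrm e\,b(\lambda'-\lambda)}. \tag{2.6}$$

With $\lambda=\frac78$ and $\lambda'=1$, this shows that $M(\frac78)\le1$. Consequently, $M(\lambda)\le2(1-\mathrm e^{-M(\lambda)})$ for $\lambda\le\frac78$. Now descend from $\frac78$ to $\frac34$ in $\lceil b\rceil$ equal steps. Each has length at least $1/(16b)$, so by (2.6) each divides $M$ by at least $\mathrm e$. Hence $M(\frac34)\le\mathrm e^{-b}$, and

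$$\tfrac34\bigl(D_A(\nu)+D_B(\nu)\bigr)\le D(\nu)+\mathrm e^{-b}\quad\text{for all }\nu. \tag{2.7}$$

It suffices to treat positive $g$ and $h$. For $\nu$ proportional to $gh\pi$,

$$\ln\mathrm E_\pi gh=\tfrac34\mathrm E_\nu\ln g^{4/3}+\tfrac34\mathrm E_\nu\ln h^{4/3}-D(\nu).$$

Apply (2.2) to the first two terms and then use (2.7). ∎

## 3. Spatial mixing on the square lattice

Extend the distribution (1.2) to $\mathbb Z^2$ by independent uniform spins. Since $\rho\ge1$, the extension satisfies (1.3) for all functions of finitely many spins. In Sections 3 and 4, $\pi$ may be any Gibbs measure on $\mathbb Z^2$ which has this property and whose interaction satisfies $|H_P|\le\beta$.

We use the $\ell^\infty$ distance, so each site has $\Delta=8$ neighbours, and we take $\delta=\mathrm e^{-8\beta}/q$. Lengths of segments and sides are numbers of sites.

### 3.1. Rectangles

Let $\ell\ge2$. Call $m$ a *margin for $\ell$* if

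$$\biggl|\frac{\pi(x_Q\mid y)}{\pi(x_Q)}-1\biggr|\le\frac1\ell \tag{3.1}$$

for every rectangle $Q$ with sides at most $\ell$, every $x_Q$, and every configuration $y$ on a finite set at distance greater than $m$ from $Q$.

**Proposition 3.1.** *There is a constant $C_2=C_2(q,\beta)$ such that $C_2\sqrt{\rho\ell}\,\ln\ell$ is a margin for $\ell$ whenever it is less than $\ell$.*

Let $R_j$ be the ring of sites at distance exactly $j$ from $Q$. For $1\le j\le\ell$ it has at most $12\ell$ sites. The following lemma will be used twice.

**Lemma 3.1.** *Let $b\ge\ln(32\ell)$, and let $w$ be a positive integer with $w^2\ge C_1\rho b$. Suppose that*

$$\pi(x_{R_j}\mid y)\le\mathrm e^b\pi(x_{R_j}) \tag{3.2}$$

*whenever $Q$ has sides at most $\ell$, $w<j\le\ell$, and $y$ is a configuration on a finite set at distance greater than $w$ from $R_j$. Then $Cw\ln\ell$ is a margin for $\ell$, provided that it is less than $\ell$. Here $C=C(q,\beta)$.*

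*Proof.* Put $s=3w+3$, and let $k$ be the least integer with $3^k\ge384\ell^2\ln\delta^{-1}$. Choose $C$ so that $4ks\le Cw\ln\ell$. The configurations on $R_1,R_{1+s},\dots,R_{1+4ks}$ form a Markov chain.

Consider two consecutive rings $R_i$ and $R_{i+s}$ of this chain. Let $W$ and $A$ consist of the sites within distance $i+s+2$ and $i$ of $Q$, respectively. Let $B$ consist of the three outermost rings of $W$. The marginal of $\pi$ on $W$ is a Markov field if all pairs of sites in the outermost ring are declared adjacent. These extra edges do not affect the degree assumption of Theorem 2.1. The marginal inherits the bound $\delta$. It also inherits (1.3), because forgetting spins increases mean conditional variances.

The outermost ring of $A^+$ is $R_{i+w+1}$, which is at distance $w+1$ from $B^+$. So (3.2) and the Markov property give (2.1).

Let $T$ be the conditional expectation operator from either of the two rings to the other. Theorem 2.1 shows that $\|Tg\|_4\le\mathrm e^\eta\|g\|_{4/3}$, where $\eta=1/(32\ell)$. Since $|Tg|^p\le T|g|^p$,

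$$\|Tg\|_{4p}\le\mathrm e^{\eta/p}\|g\|_{4p/3},\qquad p\ge1 .$$

Thus, $k$ steps of the chain, in either direction, map $L^2$ to $L^{3^k}$ with norm at most $\mathrm e^{3\eta/2}$. Every configuration of a ring has probability at least $\delta^{12\ell}$, so $\|g\|_\infty\le\mathrm e^\eta\|g\|_{3^k}$ for functions of a ring. Hence $k$ steps map $L^2$ to $L^\infty$ with norm at most $\mathrm e^{5\eta/2}$. By duality the same holds from $L^1$ to $L^2$.

It follows that the joint density of two rings $2k$ steps apart, relative to the product of their marginals, is at most $\mathrm e^{5\eta}\le1+1/(2\ell)$. Let $h_1$ and $h_2$ be these densities for the two halves of the chain, and let $h$ be the density for its two ends. Averaging over the middle ring $z$ gives

$$h(x,y)-1=\mathrm E_z\bigl[(h_1(x,z)-1)(h_2(z,y)-1)\bigr].$$

Here $|h_2-1|\le1$ and $\mathrm E_z|h_1-1|=2\mathrm E_z(h_1-1)^+\le1/\ell$. Thus $|h-1|\le1/\ell$, and (3.1) follows from the Markov property. ∎

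*Proof of Proposition 3.1.* Condition (3.2) always holds with $b=12\ell\ln\delta^{-1}$. Take $w=\lceil\sqrt{C_1\rho b}\,\rceil$. ∎

**Corollary 3.1.** *Suppose that an interaction on $\mathbb Z^2$ with $|H_P|\le\beta$ has more than one Gibbs measure.*

(i) *None of its Gibbs measures satisfies (1.3) with a finite $\rho$.*

(ii) *Let $L$ be sufficiently large. Consider any distribution (1.2) such that $V$ contains the square of side $L$ centred at the origin, and whose interaction agrees with the given one inside that square. Then (1.3) requires $\rho\ge c_0L/\ln^2L$, where $c_0=c_0(q,\beta)>0$.*

*Proof.* Let $Q$ be a central square of side $\ell$, and suppose that some margin for $\ell$ is less than $\ell$. Under any Gibbs measure, the law of $x_Q$ is a mixture of the laws $\pi(\cdot\mid x_{R_\ell})$. By (3.1), any two such mixtures are within $1/\ell$ in total variation. For two distinct Gibbs measures this is false when $\ell$ is large. Proposition 3.1 now gives (i), and with $\ell=\lfloor L/4\rfloor$ it gives (ii). ∎

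### 3.2. Segments

From now on, constants and the meaning of 'large' may depend on $q$, $\beta$, and $\rho$.

To handle boundary conditions we must control a segment whose ends touch the conditioned region. Fix $0<a<1$. Let $I$ be a horizontal segment of length at most $\ell$. Say that $I$ is *clear* of a finite set $U$ if, in the columns occupied by $I$, no site of $U$ lies within distance $\ell^a$ of $I$. For vertical segments, replace columns by rows. Let $\psi_a(\ell)$ be the least number such that

$$\pi(x_I\mid y)\le\mathrm e^{\psi_a(\ell)}\pi(x_I\mid y')$$

for all such $I$ and $U$, all $x_I$, and all configurations $y,y'$ on $U$. Trivially, $\psi_a(\ell)\le\ell\ln\delta^{-1}$.

**Proposition 3.2.** *We have $\psi_{2/5}(\ell)\le C(\ln\ell)^{4/5}$ for $\ell\ge2$.*

What matters later is that this bound is $o(\ln\ell)$. The next lemma gives such a bound from margins $\ell^a$ with $a<\frac12$. Proposition 3.1 just misses that range, so we shall first use the lemma to improve the margin.

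**Lemma 3.2.** *If $\ell^a$ is a margin for all $\ell\ge\ell_0$, then $\psi_a(\ell)\le C(\ln\ell)^\gamma$ for $\ell\ge2$, where $\gamma=\ln2/\ln a^{-1}$ and $C=C(a,\ell_0,\delta)$.*

*Proof.* Let $\ell$ be large and $m=\lfloor\ell^a\rfloor$. Split $I$ into two end pieces of length $m$ and a middle piece. If $|I|\le2m$, use just two pieces of length at most $m$.

The middle piece is at distance greater than $\ell^a$ from $U$. By (3.1), its conditional probabilities given $y$ and given $y'$ differ by a factor of at most $3$. Each end piece is clear, at scale $m$, of the union of $U$ and the other pieces. Revealing the middle piece first and the ends afterwards gives

$$\psi_a(\ell)+\ln3\le2\bigl(\psi_a(m)+\ln3\bigr).$$

Since $2(\ln m)^\gamma\le(\ln\ell)^\gamma$, the claim follows by induction, starting from the trivial bound for small $\ell$. ∎

*Proof of Proposition 3.2.* By Proposition 3.1, $\ell^{3/5}$ is a margin for large $\ell$. Lemma 3.2 gives $\psi_{3/5}(w)\le C\ln^2w$.

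Put $w=\lceil\ell^{7/20}\rceil$, and let $R_j$ and $y$ be as in (3.2). Cut $R_j$ into at most $12\ell/w+4$ segments of length at most $w$, assigning the corners to the horizontal sides. Reveal the horizontal segments first and then the vertical ones. Opposite sides of the ring are more than $w$ apart. So each segment is clear, at scale $w$, of the support of $y$ and of all earlier segments. For any $y'$ with the same support as $y$ and for large $\ell$, we obtain

$$\ln\frac{\pi(x_{R_j}\mid y)}{\pi(x_{R_j}\mid y')}\le\Bigl(\frac{12\ell}w+4\Bigr)C\ln^2w\le\ell^{2/3}.$$

Averaging over $y'$ gives (3.2) with $b=\ell^{2/3}$. For large $\ell$ we have $w^2\ge\ell^{7/10}\ge C_1\rho b$, so Lemma 3.1 provides a margin of order $\ell^{7/20}\ln\ell$. In particular, $\ell^{2/5}$ is a margin for large $\ell$. Apply Lemma 3.2 again, noting that $\ln2/\ln\frac52<\frac45$. ∎

## 4. Markov chains for conditional distributions

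Call $\Lambda\subset\mathbb Z^2$ *admissible* if it is obtained from a finite rectangle by deleting any subset of the outermost sites of that rectangle. Let $\pi^\tau_\Lambda$ be the conditional distribution on $\Lambda$ given the configuration $\tau$ outside it. In this section $D$, $D_U$, and $e_v$ are defined relative to $\pi^\tau_\Lambda$.

**Theorem 4.1.** *Under the assumptions of Section 3, there is a constant $c=c(q,\beta,\rho)$ such that*

$$D(\nu)\le c\sum_{v\in\Lambda}e_v \tag{4.1}$$

*for every admissible $\Lambda$, every $\tau$, and every distribution $\nu$ of the spins in $\Lambda$.*

Because single-site conditional probabilities are at least $\delta$, each $e_v$ is at most a constant multiple of the mean of $\operatorname{var}_v\sqrt f$. So (4.1) is the logarithmic Sobolev inequality for the Gibbs sampler, up to a constant.

Martinelli, Olivieri, and Schonmann [15] proved that weak spatial mixing implies strong spatial mixing on squares in $\mathbb Z^2$. Their hypothesis controls a set of any size at logarithmic distance from the boundary, which is much more than Proposition 3.1 provides. We borrow their idea of cutting across a one-dimensional boundary layer, with Proposition 3.2 in place of weak mixing. The recursion which then gives (4.1) is that of Cesi [5] and Dai Pra, Paganoni, and Posta [7].

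**Lemma 4.1.** *Let $\Lambda$ be admissible, with a rectangle of width $\ell$ and height at most $\ell$, where $\ell$ is large. Take a band of $\lceil\sqrt\ell\,\rceil$ consecutive columns in the middle third of the rectangle. Let $U$ and $U'$ be the parts of $\Lambda$ to the left and right of the band. Then, for all $\tau$ and $\nu$,*

$$D_U(\nu)+D_{U'}(\nu)\le(1+2/\ell)D(\nu).$$

*Proof.* Write $\pi'=\pi_\Lambda^\tau$. Choose $n\ge\ell^{1/10}/2$ columns in the band, spaced $\lfloor\ell^{2/5}\rfloor+1$ apart. The configurations $z_1,\dots,z_n$ on their intersections with $\Lambda$ form a Markov chain under $\pi'$.

Remove the top and bottom sites of the rectangle from one of these columns. The remaining segment lies in $\Lambda$. With $a=\frac25$, it is clear of the exterior boundary of $\Lambda$ and of the preceding column. Proposition 3.2 therefore gives

$$\pi'(z_{i+1}\mid z_i)\le\Gamma\,\pi'(z_{i+1}\mid z_i'),\qquad\Gamma=\delta^{-2}\mathrm e^{\psi_{2/5}(\ell)}\le\ell^{1/20},$$

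for all $z_i,z_i'$. In particular, $\pi'(z_{i+1}\mid z_i)/\pi'(z_{i+1})$ lies between $\Gamma^{-1}$ and $\Gamma$. By the lower bound, each step contracts total variation by a factor $1-\Gamma^{-1}$. Using the upper bound in the last step, we get

$$\biggl|\frac{\pi'(z_n\mid z_1)}{\pi'(z_n)}-1\biggr|\le\Gamma(1-\Gamma^{-1})^{n-2}\le\frac1\ell .$$

By the Markov property, the joint density $h$ of $(x_U,x_{U'})$, relative to the product of its marginals, satisfies $|h-1|\le1/\ell$. Since $h$ averages to $1$ in each variable, Pinsker's inequality gives

$$\mathrm E_{\pi'}f_Uf_{U'}-1=\sum_{x_U,x_{U'}}\pi'(x_U)\pi'(x_{U'})(h-1)(f_U-1)(f_{U'}-1)\le\frac{2D(\nu)}\ell .$$

Now apply (2.2) on $\Lambda$ to $g=f_Uf_{U'}$. ∎

*Proof of Theorem 4.1.* For the uniform distribution, (4.1) holds with $c=1$. The standard bounded perturbation argument then gives (4.1) with constant $\delta^{-|\Lambda|}$. This settles rectangles whose sides are less than a fixed large $\ell_0$.

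Otherwise, suppose by symmetry that the longer side is the width $\ell\ge\ell_0$. Choose $r=\lfloor\sqrt\ell/8\rfloor$ disjoint bands as in Lemma 4.1. For each band, the sets $\Lambda\setminus U$ and $\Lambda\setminus U'$ are admissible, have width at most $3\ell/4$, and overlap only in that band.

Let $c'$ be a constant valid in (4.1) for all these smaller sets and all boundary conditions. Apply it conditionally on $x_U$, and then conditionally on $x_{U'}$. By Lemma 4.1 and the chain rule,

$$(1-2/\ell)D\le(D-D_U)+(D-D_{U'})\le c'\Bigl(\sum_{v\in\Lambda}e_v+\sum_{v\in\Lambda\cap\text{band}}e_v\Bigr).$$

Averaging over the bands proves (4.1) on $\Lambda$ with constant

$$c'\,\frac{1+1/r}{1-2/\ell}\le c'(1+10\ell^{-1/2}).$$

Iterate until both sides are less than $\ell_0$. In every two steps the longer side shrinks to at most $\frac34$ of its length. The product of the factors $1+10\ell^{-1/2}$ is therefore bounded. ∎

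### 4.1. Corollaries

**Corollary 4.1.** *For nonempty admissible $\Lambda$ and every $\tau$, the random scan Gibbs sampler for $\pi_\Lambda^\tau$ has spectral gap at least $1/(c|\Lambda|)$. From any initial state, it is within $\varepsilon$ of stationarity in total variation after $O(|\Lambda|\ln(2|\Lambda|/\varepsilon))$ steps. For the model (1.2) under (1.3), the same holds with $\Lambda\cap V$ in place of $\Lambda$, and in particular for $\pi$ itself.*

*Proof.* Expanding (4.1) to second order around $\nu=\pi^\tau_\Lambda$ gives (1.3) with constant $c$. By convexity and (4.1), one step multiplies $D$ by at most $1-1/(c|\Lambda|)$. Initially $D\le|\Lambda|\ln\delta^{-1}$, and Pinsker's inequality gives the mixing bound. For the last assertion, apply (4.1) to densities which do not depend on the independent spins outside $V$. ∎

Thus, the burn-in for $\pi$ is $O(N\ln N)$. The general spectral bound [16, Corollary 4.5] gives $O(N^2)$ from the same hypothesis.

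**Corollary 4.2.** *If $\Lambda$ is admissible, $v\in\Lambda$, and $\tau,\tau'$ differ at a single site $u$ at distance $d$ from $v$, then*

$$|\pi_\Lambda^\tau(x_v)-\pi_\Lambda^{\tau'}(x_v)|\le C\mathrm e^{-d/C}.$$

*Proof.* We use the usual argument by finite speed of propagation; cf. [2]. Changing $\tau$ to $\tau'$ multiplies the weights by a function $g\in[\mathrm e^{-8\beta},\mathrm e^{8\beta}]$ of the neighbours of $u$. It suffices to bound the covariance, under $\pi^\tau_\Lambda$, of $g$ with an indicator $h$ of the spin at $v$. We may assume that $d$ is large.

Run the stationary Gibbs sampler $X_t$ in continuous time, at rate one per site. Put $k=\lfloor d/2\rfloor-2$ and $t=k/50$. Trace the updates which determine $g(X_t)$ and $h(X_t)$ backwards in time. A chain of $k$ updates at successively adjacent sites occurs with probability at most $9(8t)^k/k!\le9\cdot2^{-k}$. In its absence, the two variables are determined by $X_0$ and the updates in two disjoint balls. Their conditional covariance given $X_0$ is therefore $O(2^{-k})$. The covariance of their conditional means is $O(\mathrm e^{-2t/c})$ by Corollary 4.1. ∎

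## 5. Estimation of the partition function

Return to the model (1.2). Number the sites $v_1,\dots,v_N$ row by row, and call one spin value $0$. Then $Z=\mathrm e^{-H(0)}/\theta$, where

$$\theta=\pi(0)=\prod_{j=1}^N\mu_j,\qquad\mu_j=\pi(x_{v_j}=0\mid x_{v_1}=\dots=x_{v_{j-1}}=0).$$

For an integer $r$, let $\Lambda_j$ consist of those of $v_j,\dots,v_N$ which lie within distance $r$ of $v_j$. Let $\pi_j$ be the conditional distribution on $\Lambda_j$ given that all other spins are $0$.

**Algorithm 5.1.** (*MPA with local chains.*) The inputs are $r$, $t$, $n$, and an odd number $m$.

1. For each $i\le m$ and $j\le N$, run an independent random scan Gibbs sampler for $\pi_j$, started from the zero configuration.
2. Discard its first $t$ states. Let $\hat\mu_{ij}$ be the fraction of the next $n$ states in which $x_{v_j}=0$.
3. Let $\hat\theta$ be the median of the $m$ products $\prod_j\hat\mu_{ij}$. Return $\hat Z=\mathrm e^{-H(0)}/\hat\theta$, or an arbitrary value if $\hat\theta=0$.

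**Theorem 5.1.** *Fix $q$, $\beta$, and $\rho$. Let $\pi$ be of the form (1.2) and satisfy (1.3). Let $0<\varepsilon<1$ and $0<\alpha<\frac12$.*

(i) *The parameters of Algorithm 5.1 can be chosen, as functions of $q,\beta,\rho,N,\varepsilon,\alpha$ only, so that (1.1) holds and the total number of single-site updates is*

$$O\bigl(N^2\varepsilon^{-2}\ln^2(2N/\varepsilon)\ln\alpha^{-1}\bigr).$$

(ii) *A deterministic algorithm computes $\hat Z$ with $|\hat Z-Z|\le\varepsilon Z$ in $(2N/\varepsilon)^{O(1)}$ arithmetic operations.*

*The implied constants depend only on $q$, $\beta$, and $\rho$.*

We use Theorem 5.1 and formula (5.2) of [16], which state the following. Consider $k$ nonnegative functions, each bounded by $B_\bullet$ times its stationary mean. Suppose that the corresponding chains have second singular values at most $1-1/\varrho_\bullet$, and start from states of stationary probability at least $\pi_\bullet$. Then MPA estimates the product of the means, with relative precision $\varepsilon$ and confidence $1-\alpha$, in

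$$O\bigl(\varrho_\bullet k(kB_\bullet\varepsilon^{-2}+\ln\pi_\bullet^{-1})\ln\alpha^{-1}\bigr) \tag{5.1}$$

steps.

*Proof of Theorem 5.1.* Consider the sites of $\mathbb Z^2$ which lie within distance $r$ of $v_j$ and do not precede it. They form a rectangle with part of its first row deleted. This set is admissible, and its intersection with $V$ is $\Lambda_j$.

Put $\tilde\mu_j=\pi_j(x_{v_j}=0)$. The number $\mu_j$ is an average of the same probability over boundary conditions which vanish within distance $r$ of $v_j$. Changing the other $O(r)$ boundary spins one at a time, we obtain $|\mu_j-\tilde\mu_j|\le Cr\mathrm e^{-r/C}$ from Corollary 4.2. Since $\mu_j\ge\delta$, a radius $r=O(\ln(2N/\varepsilon))$ ensures that

$$\Bigl|\prod_j\tilde\mu_j-\theta\Bigr|\le\frac{\varepsilon\theta}8 .$$

It is then enough to approximate $\prod_j\tilde\mu_j$ with relative precision $\varepsilon/8$.

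A random scan Gibbs sampler is self-adjoint and nonnegative definite, so its singular values are its eigenvalues. By Corollary 4.1, we may use (5.1) with

$$k=N,\qquad B_\bullet=\delta^{-1},\qquad\varrho_\bullet=c(2r+1)^2,\qquad\pi_\bullet=\delta^{(2r+1)^2}.$$

This proves (i). For (ii), compute each $\tilde\mu_j$ exactly by multiplying transfer matrices between rows. This takes $q^{O(r)}$ operations. ∎

### 5.1. Remarks on other approaches

Annealing replaces conditioning by a change of temperature. The optimal reduction of Guo *et al.* [9] still requires samples along a whole interval of temperatures. Spectral independence [6] gives $O(N\ln N)$ mixing from an assumption on every conditional distribution. Example 5.2 shows that (1.3) does not give a gap for all of those.

Once strong spatial mixing is known, the use of transfer matrices on boxes of logarithmic size is familiar [13]. Under suitable forms of that assumption, subquadratic randomized algorithms are also available [1]. The new feature of Theorem 5.1 is its hypothesis, not its running time.

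The distinction between a gap for the whole system and gaps for its parts also arises for quantum Hamiltonians. A recent preprint [17] derives a two-dimensional area law from a global gap. For the state $\sqrt\pi$ an area law already follows from the Markov property, even at phase coexistence, so that conclusion does not imply ours.

Our results have two limitations. We have not tracked the dependence of $c$ on $\rho$, and the proof gives a very large constant. Theorem 5.1 therefore says nothing useful when $\rho$ grows like a power of $N$. Also, the bound $\delta>0$ excludes hard constraints, such as those of the monomer–dimer model treated in [16].

### 5.2. Examples

**Example 5.1.** (*Ising and Potts models.*) The ferromagnetic Potts model on $\mathbb Z^2$ has several Gibbs measures below its critical temperature. For $q>4$ this is also true at the critical temperature [8]. In all these cases, Corollary 3.1 shows that no Gibbs measure has a spectral gap, including the disordered one at the discontinuous transition. On a square of side $L$, the relaxation time is at least of order $L/\ln^2L$ sweeps under every boundary condition. For the plus phase of the Ising model this agrees, up to logarithmic factors, with [3] and with the droplet picture of Huse and Fisher [11]. Our proof uses no description of the phases or their interfaces.

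**Example 5.2.** (*The role of shape and dimension.*) Put spins $\sigma_u=\pm1$ on the sites of a square grid and spins $\eta_{uv}=\pm1$ on its edges. Let

$$H=-J\sum_{uv}\eta_{uv}\sigma_u\sigma_v .$$

The variables $\sigma_u$ and $\zeta_{uv}=\eta_{uv}\sigma_u\sigma_v$ are independent, so they satisfy the Poincaré inequality with constant $1$. Resampling one of them changes at most five of the original spins. A comparison inside these bounded blocks gives (1.3), with $\rho$ depending only on $J$. After each site is grouped with two of its edges, Theorem 5.1 applies.

On the other hand, conditioning on $\eta\equiv1$ leaves the Ising model with coupling $J$. For large $J$ its relaxation time is unbounded, by Corollary 3.1. So a gap does not survive arbitrary conditioning, and the order in which the spins are fixed matters.

Finally, place the spins $\eta$, two to a site, in a second layer of $\mathbb Z^3$ adjacent to the layer of the spins $\sigma$. The same conditioning is now a boundary condition on one face of a box. Hence Theorem 4.1 is false in three dimensions. This is a simple instance of the boundary phase transitions studied by Shlosman [18].
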